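# A Short Convergence Proof for Gibbs Parameter Learning in Dynamic Sensor Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs Parameter Learning (GPL) algorithm of Chattopadhyay and Mitra selects sensors under an activation budget while learning the distribution of an i.i.d. process. Their main theorem states that all iterates converge when the projected likelihood flow has a globally asymptotically stable equilibrium. We give a short proof whose only probabilistic limit theorem is the convergence of $L^2$-bounded martingales. It needs no ODE approximation and no separation of timescales. We keep the remaining hypotheses, and spell out two that the original proof leaves implicit: a convex parameter set and bounded second moments. The original theorem also asserts that, without a stable equilibrium, the parameter estimate approaches the stationary set. We prove this when the stationary values contain no interval, or when the squared perturbation sizes are summable against the step sizes. A counterexample shows that the assertion is false without some such condition.

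## I. Introduction

A sensor network that monitors a physical process must trade estimation accuracy against energy. Chattopadhyay and Mitra [1] pose this as the minimization of the time-average mean squared error (MSE) under a bound on the mean number of active sensors. For an i.i.d. process with an unknown parameter, their GPL algorithm couples a Gibbs sampler with three stochastic recursions. These learn the parameter, the MSE of each sensor subset, and a Lagrange multiplier. The convergence of GPL is the main result of their paper [1, Theorem 5]. The algorithm also appears in [2]; we have not consulted the journal version [3].

Here we give a direct proof. The parameter estimate does not depend on the other iterates, and the MSE estimates depend only on the parameter estimate. Their limits can therefore be found in turn. What remains is a scalar multiplier with a decreasing mean drift.

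Earlier work falls into two groups. The first compares the iterates with an ordinary differential equation (ODE). The proof in [1] treats four timescales in this way. It combines the ODE theorem, its projected version and the two-timescale lemma from [4] with Spall's theorem [5] on simultaneous perturbation stochastic approximation (SPSA). The projected ODE theorem is itself delicate: [6] reports a gap in a standard textbook proof and repairs it for boxes. The proof in [1] also treats the centered number of active sensors as a martingale difference, although successive configurations differ in at most one sensor. General ODE results for Markov noise on two timescales can be found in [7].

The second group works with one-step inequalities, and our tools come from it. Davis and Drusvyatskiy [8] used the Moreau envelope as a Lyapunov function for projected stochastic gradients, and Li and Milzarek [9] derived almost sure convergence from it. Our scalar recursion is handled as in the Derman–Sacks proof of Dvoretzky's theorem [10]. Freezing a slowly changing Markov kernel over a window of fixed length is the method of Roberts and Rosenthal [11]. The empty-interior condition on stationary values is classical; see [12].

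The contributions are as follows.

1. We prove the convergence of GPL from three elementary estimates (Appendices A–D). The hypotheses are those of [1], with convexity and second moments made explicit. The timescale condition and the Lipschitz continuity of the optimal multiplier are dropped.

2. We settle the last sentence of [1, Theorem 5], which concerns the case without a stable equilibrium. **That sentence is false as stated.** It holds in a step-size-weighted average sense, and it holds as written under either of two conditions. One of them is met by the step sizes simulated in [1]. The counterexample (Appendix E) plays no part in the convergence proof.

Section II describes the model and the algorithm. Section III states the assumptions and results, and Section IV concludes. The proofs are in the appendices.

## II. System Model

### A. Process and observations

The process $X(t)$, $t\ge0$, is i.i.d. with law $p_{\theta_0}$. The unknown $\theta_0$ is an interior point of a compact subset $\Theta$ of a Euclidean space. Each of $N$ sensors can observe $f_0(X(t))$ in independent Gaussian noise. Let $Z(t)$ be the vector of all $N$ readings, and let $Z$ be a generic copy, drawn under $\theta_0$. A configuration $B\in\mathcal B=\{0,1\}^N$ activates $\|B\|_1$ sensors and reveals the subvector $Z_B$. The budget is $\bar N$ active sensors per slot on average.

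A known estimator $\mu_2(B,Z_B,\theta)$ is used. Define
$$
\ell(\theta,Z)=\log p(Z\mid\theta),\qquad g(\theta)=\mathbb E\,\ell(\theta,Z),
$$
$$
Y_B(\theta,Z)=\int\|x-\mu_2(B,Z_B,\theta)\|^2\,p(dx\mid\theta,Z_B),\qquad f_\theta(B)=\mathbb E\,Y_B(\theta,Z).
$$
Fix $\beta>0$. For an energy $h:\mathcal B\to\mathbb R$, let $\pi_h$ be the probability distribution proportional to $e^{-\beta h}$. We write $\pi_h\varphi$ for the mean of $\varphi$ under $\pi_h$.

### B. The GPL algorithm

Fix an integer $T\ge1$ and a bound $A_0$. All sensors are read in the slots $t_n=(n-1)T$, $n\ge1$. Write $\theta_n=\theta(t_n)$. Square brackets denote nearest-point projections. The iterates start anywhere in their ranges, and slot $t$ consists of three steps.

1. Put $h^{(t)}(B)=f^{(t)}(B)+\lambda(t)\|B\|_1$. Obtain $B(t)$ from $B(t-1)$ by resampling one uniformly chosen coordinate from its conditional law under $\pi_{h^{(t)}}$.

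2. If $t=t_n$, draw a vector $\Delta_n$ of independent uniform signs and set
$$
D_n=\frac{\ell(\theta_n+d_n\Delta_n,Z(t))-\ell(\theta_n-d_n\Delta_n,Z(t))}{2d_n}\,\Delta_n,
\qquad \theta(t+1)=[\theta_n+c_nD_n]_\Theta, \tag{1}
$$
$$
f^{(t+1)}(B)=\big[f^{(t)}(B)+a_n\big(Y_B(\theta_n,Z(t))-f^{(t)}(B)\big)\big]_0^{A_0},\qquad B\in\mathcal B. \tag{2}
$$
In the other slots, $\theta$ and $f$ do not change.

3. Set
$$
\lambda(t+1)=\big[\lambda(t)+b_t(\|B(t)\|_1-\bar N)\big]_0^{A_0}. \tag{3}
$$

Let $\mathcal F_t$ be the history before slot $t$. It determines $B(t-1)$, $\theta(t)$, $f^{(t)}$ and $\lambda(t)$. The letter $C$ denotes deterministic constants that may change from line to line.

## III. Convergence of GPL

### A. Assumptions

**Assumption 1.** The sequences $a,b,c$ are nonnegative, have infinite sums, and are square summable. Also $d_n>0$, $d_n\to0$ and $\sum_n c_n^2/d_n^2<\infty$.

These are conditions (i)–(iv) of [1]. Its timescale condition (v), that $b_t/a_t\to0$ and $c_{\lfloor t/T\rfloor}/b_t\to0$, is not needed.

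**Assumption 2.** The set $\Theta$ is convex, $A_0\ge f_\theta(B)$ for all $\theta$ and $B$, and
$$
\sup_n\mathbb E\,\ell(\theta_n\pm d_n\Delta_n,Z(t_n))^2<\infty,\qquad \sup_{\theta\in\Theta,\,B}\mathbb E\,Y_B(\theta,Z)^2<\infty .
$$

This records what [1] uses without listing it. A closed Euclidean set has a single-valued nearest-point projection only if it is convex, and $A_0$ is taken sufficiently large in [1]. Second-moment bounds are hypotheses of [5, Proposition 1] and [4, Chapter 2, Theorem 2], which [1] applies to (1) and (2).

**Assumption 3.** The gradient $\nabla g$ is $L$-Lipschitz, with $L>0$, on an open convex set containing $\Theta$ and the points queried in (1). Each $f_\theta(B)$ is continuous in $\theta$.

The Lipschitz gradient is part of [1, Assumption 5]. The continuity replaces [1, Assumption 2], which asks that $p_\theta$ and $\mu_2$ be Lipschitz in $\theta$. No metric for $p_\theta$ is named there, and the assumption is used to make $f_\theta(B)$ Lipschitz. For the norm $\int(1+\|x\|^2)|p|(dx)$, natural for a quadratic cost, the continuity we need is immediate. The Gaussian density is positive and bounded, so Bayes' formula makes $Y_B(\theta,Z)$ continuous in $\theta$. Assumption 2 then supplies uniform integrability.

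**Assumption 4.** For each $\theta\in\Theta$ there is $\lambda^*(\theta)\in[0,A_0)$ such that $\|B\|_1$ has mean $\bar N$ under the Gibbs distribution with energy $f_\theta+\lambda^*(\theta)\|\cdot\|_1$.

This is [1, Assumption 4] without its Lipschitz requirement.

### B. Two lemmas

The first lemma serves for both (2) and (3). It allows the mean drift to be computed from information that is $k$ steps old.

**Lemma 1.** *Let $x_n\in[0,A]$ satisfy $x_{n+1}=[x_n+\gamma_nU_n]_0^A$. Suppose that $U_n$ is $\mathcal G_{n+1}$-measurable for a filtration $(\mathcal G_n)$, that $\sup_n\mathbb EU_n^2<\infty$, and that the constants $\gamma_n\ge0$ satisfy $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Let $u:\mathbb R\to\mathbb R$ be strictly decreasing, with a zero $x^*\in[0,A]$. If*
$$
\inf_{k\ge0}\ \limsup_{n\to\infty}\big|\mathbb E[U_n\mid\mathcal G_{n-k}]-u(x_n)\big|=0\quad\text{a.s.}, \tag{4}
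$$
*then $x_n\to x^*$ almost surely.*

*Proof.* See Appendix A. ∎

The second lemma says that, seen from $k$ slots earlier, the sampler is close to equilibrium.

**Lemma 2.** *Under Assumptions 1 and 2, there are constants $\rho\in(0,1)$ and $\varepsilon_{t,k}$, with $\lim_{t\to\infty}\varepsilon_{t,k}=0$ for each $k$, such that for all $\varphi:\mathcal B\to[-1,1]$ and $t\ge k$,*
$$
\big|\mathbb E[\varphi(B(t))\mid\mathcal F_{t-k}]-\pi_{h^{(t-k)}}\varphi\big|\le2\rho^{\lfloor k/N\rfloor}+\varepsilon_{t,k}\quad\text{a.s.} \tag{5}
$$

*Proof.* See Appendix B. ∎

### C. The parameter estimate

The projected flow considered in [1] is
$$
\dot\theta=\lim_{\delta\downarrow0}\frac{[\theta+\delta\nabla g(\theta)]_\Theta-\theta}{\delta}. \tag{6}
$$
We use only its set of stationary points,
$$
S=\{\theta\in\Theta:\ \langle\nabla g(\theta),y-\theta\rangle\le0\ \text{ for all }y\in\Theta\}.
$$
By Jensen's inequality $\theta_0$ maximizes $g$, so $\theta_0\in S$.

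**Theorem 1.** *Under Assumptions 1–3, the following hold almost surely.*

*(a) $\sum_{i\le n}c_i\operatorname{dist}(\theta_i,S)\big/\sum_{i\le n}c_i\to0$.*

*(b) If $g(S)$ contains no nondegenerate interval, or if $\sum_nc_nd_n^2<\infty$, then $\operatorname{dist}(\theta(t),S)\to0$.*

*Proof.* See Appendix C. ∎

The first condition in (b) holds whenever $S$ is countable. The second holds for the choice $c_n=0.1/n$, $d_n=0.1/n^{0.1}$ of [1].

### D. The main theorem

**Theorem 2** (cf. [1, Theorem 5]). *Let Assumptions 1–4 hold, and let (6) have a globally asymptotically stable equilibrium $\theta^*$. Then $\theta^*=\theta_0$ and, almost surely,*
$$
\theta(t)\to\theta^*,\qquad f^{(t)}(B)\to f_{\theta^*}(B)\ \ (B\in\mathcal B),\qquad\lambda(t)\to\lambda^*(\theta^*).
$$
*Put $h^*=f_{\theta^*}+\lambda^*(\theta^*)\|\cdot\|_1$. The law of $B(t)$ converges to $\pi_{h^*}$, and the empirical distribution of $B(0),\dots,B(t)$ converges to $\pi_{h^*}$ almost surely.*

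*Proof.* See Appendix D. ∎

Two observations are in order.

- Stability is used only to conclude that $S$ is a single point.
- The description in [1] can also be read as refreshing $h^{(t)}$ only once every $T$ slots. The proof covers this reading too. It needs only that $h^{(t)}$ is bounded and $\mathcal F_t$-measurable, that $\mathbb E[\|h^{(t+1)}-h^{(t)}\|_\infty\mid\mathcal F_t]$ is bounded by a deterministic null sequence, and that $h^{(t)}-f_{\theta^*}-\lambda(t)\|\cdot\|_1\to0$.

### E. The case without a stable equilibrium

The last sentence of [1, Theorem 5] asserts the conclusion of Theorem 1(b) with neither of its conditions. This can fail.

**Theorem 3.** *There are a Gaussian model, a box $\Theta$, an initial point and step sizes with the following properties. Assumptions 1–4 hold, as do the Lipschitz and timescale conditions of [1]. With probability at least $1/2$, $\operatorname{dist}(\theta(t),S)$ does not tend to zero.*

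*Proof.* See Appendix E. ∎

The obstruction is a known one. Whitney [13] found a function that is not constant on an arc of critical points. Gradient flows can have noncritical chain recurrent points [14], and [15] notes the consequence for biased gradient search. Related examples for subgradient methods are in [16]. Our construction shows that the bias of SPSA itself can drive the iterates along such an arc. Its sequence $d_n$ is not monotone, which [1] permits.

## IV. Conclusions

With a convex parameter set and bounded second moments, the convergence of GPL under a stable equilibrium follows from an ascent inequality, a scalar lemma and a mixing bound. The step sizes need not be ordered into timescales. Without a stable equilibrium, the parameter estimate approaches the stationary set on average, but convergence of the iterates themselves needs a further condition.

## Appendix A: Proof of Lemma 1

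For fixed $k$, put $\xi_n=\gamma_n(U_n-\mathbb E[U_n\mid\mathcal G_{n-k}])$. Along each residue class modulo $k+1$, these are martingale differences with summable variances. Hence, almost surely, $\sum_n\xi_n$ converges for every $k$. Also $\gamma_nU_n\to0$ almost surely, since $\sum\gamma_n^2U_n^2$ has finite mean. Fix an outcome where these facts and (4) hold.

Let $\epsilon>0$ and $\delta=-u(x^*+\epsilon)/2>0$. Choose $k$ for which the upper limit in (4) is less than $\delta$. For all large $n$,
$$
x_{n+1}\le\max\{x^*+2\epsilon,\ x_n-\delta\gamma_n+\xi_n\}.
$$
Indeed, if $x_n<x^*+\epsilon$, the step has length at most $\epsilon$. Otherwise $\mathbb E[U_n\mid\mathcal G_{n-k}]\le-\delta$, and we use $[v]_0^A\le\max\{0,v\}$. Iterating from a large index $m$ gives
$$
x_n\le\max\Big\{x^*+2\epsilon,\ x_m-\delta\sum_{i=m}^{n-1}\gamma_i\Big\}+\max_{m\le j\le n}\Big|\sum_{i=j}^{n-1}\xi_i\Big|.
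$$
Let $n\to\infty$, then $m\to\infty$, then $\epsilon\to0$. This gives $\limsup x_n\le x^*$. The same argument for $A-x_n$ gives $\liminf x_n\ge x^*$. ∎

## Appendix B: Proof of Lemma 2

All energies $h^{(t)}$ lie in the cube $[0,(N+1)A_0]^{\mathcal B}$. Let $P_h$ be the matrix of one Gibbs step. If $B$ and $B'$ differ in exactly one coordinate, then
$$
P_h(B,B')=\frac1N\,\frac{e^{-\beta h(B')}}{e^{-\beta h(B)}+e^{-\beta h(B')}}.
$$
Thus $P_h$ is Lipschitz in $h$, and $\pi_hP_h=\pi_h$ by detailed balance. Any configuration can be reached in $N$ steps by updating the sensors in order. By compactness, all entries of $P_h^N$ are at least some $\kappa>0$, uniformly on the cube. Hence $P_h^N$ contracts $\max\varphi-\min\varphi$ by the factor $\rho=1-\kappa$, and
$$
\|P_h^{k}\varphi-\pi_h\varphi\|_\infty\le2\rho^{\lfloor k/N\rfloor}. \tag{7}
$$

Put $s=t-k$ and $Q=P_{h^{(s)}}$, which is $\mathcal F_s$-measurable. Then
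$$
\mathbb E[\varphi(B(t))\mid\mathcal F_s]-(Q^{k+1}\varphi)(B(s-1))
=\sum_{i=s}^{t}\mathbb E\big[\big((P_{h^{(i)}}-Q)Q^{t-i}\varphi\big)(B(i-1))\,\big|\,\mathcal F_s\big]. \tag{8}
$$
The sum telescopes, because its $i$th term is the conditional mean of $(Q^{t-i}\varphi)(B(i))-(Q^{t-i+1}\varphi)(B(i-1))$.

That term has modulus at most $C\,\mathbb E[\|h^{(i)}-h^{(s)}\|_\infty\mid\mathcal F_s]$. By (2), (3) and Assumption 2,
$$
\mathbb E\big[\|h^{(j+1)}-h^{(j)}\|_\infty\,\big|\,\mathcal F_j\big]\le C\,(b_j+a_{\lfloor j/T\rfloor+1})\to0 .
$$
So, for fixed $k$, the right side of (8) is bounded by constants $\varepsilon_{t,k}\to0$. Applying (7) to $Q^{k+1}\varphi$ gives (5). ∎

## Appendix C: Proof of Theorem 1

*1) Bias and noise.* Assumption 3 gives
$$
|g(y)-g(\theta)-\langle\nabla g(\theta),y-\theta\rangle|\le\tfrac L2\|y-\theta\|^2. \tag{9}
$$
Average $D_n$ first over $Z(t_n)$ and then over $\Delta_n$. Since $\mathbb E\Delta_n\Delta_n^{\mathsf T}=I$, (9) yields
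$$
D_n=\nabla g(\theta_n)+e_n+M_n,\qquad\|e_n\|\le Cd_n,\qquad M_n=D_n-\mathbb E[D_n\mid\mathcal F_{t_n}].
$$
Also $\mathbb E\|M_n\|^2\le\mathbb E\|D_n\|^2\le C/d_n^2$. By Assumption 1, $\sum c_n^2\|D_n\|^2<\infty$ almost surely, so $\theta_{n+1}-\theta_n\to0$. By martingale convergence, $\sum c_n\langle w_n,M_n\rangle$ converges almost surely whenever the $w_n$ are uniformly bounded and $\mathcal F_{t_n}$-measurable.

*2) An ascent inequality.* As in [8], define on $\Theta$ the continuous functions
$$
G(\theta)=\max_{y\in\Theta}\{g(y)-L\|y-\theta\|^2\},\qquad R(\theta)=G(\theta)-g(\theta)\ge0 .
$$
The maximand is strictly concave, and its gradient at $y=\theta$ is $\nabla g(\theta)$. Hence $R(\theta)=0$ exactly when $\theta\in S$.

Projection onto $\Theta$ is nonexpansive, so for every $y\in\Theta$,
$$
\|\theta_{n+1}-y\|^2\le\|\theta_n-y\|^2-2c_n\langle y-\theta_n,D_n\rangle+c_n^2\|D_n\|^2. \tag{10}
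$$
Let $V_n=G(\theta_n)$, let $y_n$ be the corresponding maximizer, and put $w_n=y_n-\theta_n$. Using $y_n$ as a trial point for $V_{n+1}$ and applying (10),
$$
V_{n+1}\ge V_n+2Lc_n\langle w_n,D_n\rangle-Lc_n^2\|D_n\|^2 .
$$
By (9), $\langle w_n,\nabla g(\theta_n)\rangle\ge R(\theta_n)+\frac L2\|w_n\|^2$. Moreover $L^2\|w_n\|^2+2L\langle w_n,e_n\rangle\ge-\|e_n\|^2$. Therefore
$$
V_{n+1}-V_n\ge c_n\big(2LR(\theta_n)-\|e_n\|^2\big)+\xi_n, \tag{11}
$$
where $\xi_n=2Lc_n\langle w_n,M_n\rangle-Lc_n^2\|D_n\|^2$.

Fix an outcome where $\sum\xi_n$, $\sum c_n^2\|D_n\|^2$, $\sum c_nM_n$ and $\sum c_n\langle\theta_n,M_n\rangle$ converge. The rest is deterministic. Below, $o(1)$ tends to zero as $m\to\infty$, uniformly in $n>m$.

Since $V_n$ is bounded, summing (11) shows that the $c$-weighted averages of $R(\theta_n)$ tend to zero. By compactness, $\operatorname{dist}(\cdot,S)\le\epsilon+C_\epsilon R$ for each $\epsilon>0$. This proves (a).

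*3) Convergence of $V_n$.* If $\sum c_nd_n^2<\infty$, then $V_n-\sum_{i<n}(\xi_i-c_i\|e_i\|^2)$ is bounded and nondecreasing by (11). So $V_n$ converges.

Suppose instead that the compact set $g(S)=G(S)$ contains no interval, and that $\liminf V_n<\limsup V_n$. Choose $v<v'$ strictly between these limits, with $[v,v']$ disjoint from $G(S)$. Then $R$ has a positive minimum on $G^{-1}([v,v'])$. There are arbitrarily late indices $m<n$ with $V_m>v'$, $V_n<v$, and $V_i\in[v,v']$ for $m<i<n$. For these, (11) gives the contradiction
$$
v-v'>V_n-V_m\ge(V_{m+1}-V_m)+\sum_{m<i<n}\xi_i=o(1).
$$

*4) Limit points are stationary.* Suppose that a limit point $y$ of $(\theta_n)$ has $R(y)>0$. Choose $\delta,r>0$ with $R\ge\delta$ within distance $r$ of $y$. Let $m$ be large, and suppose that $\theta_m,\dots,\theta_{n-1}$ lie in this ball. Summing (11), and then (10), gives
$$
L\delta\sum_{i=m}^{n-1}c_i\le V_n-V_m-\sum_{i=m}^{n-1}\xi_i=o(1),
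$$
$$
\|\theta_n-y\|^2\le\|\theta_m-y\|^2+C\sum_{i=m}^{n-1}c_i+o(1)=\|\theta_m-y\|^2+o(1).
$$
Take $m$ large with $\|\theta_m-y\|\le r/2$. By the second line and induction on $n$, the iterates never leave the ball. The first line then contradicts $\sum c_i=\infty$. Thus all limit points lie in $S$, which proves (b). ∎

## Appendix D: Proof of Theorem 2

*1) Convergence of $\theta(t)$.* A globally asymptotically stable equilibrium is the only stationary point. Hence $S=\{\theta^*\}=\{\theta_0\}$, and Theorem 1(b) gives $\theta(t)\to\theta^*$ almost surely.

*2) Convergence of $f^{(t)}(B)$.* In (2), put $x_n=f^{(t_n)}(B)$ and $U_n=Y_B(\theta_n,Z(t_n))-x_n$. Then $\mathbb E[U_n\mid\mathcal F_{t_n}]=f_{\theta_n}(B)-x_n$, and $f_{\theta_n}(B)\to f_{\theta^*}(B)$. Lemma 1, with $\mathcal G_n=\mathcal F_{t_n}$, $k=0$ and $u(x)=f_{\theta^*}(B)-x$, gives $f^{(t)}(B)\to f_{\theta^*}(B)$ almost surely.

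*3) Convergence of $\lambda(t)$.* Put $h_\lambda=f_{\theta^*}+\lambda\|\cdot\|_1$ and $u(\lambda)=\pi_{h_\lambda}\|\cdot\|_1-\bar N$. Then $u(\lambda^*(\theta^*))=0$, and
$$
u'(\lambda)=-\beta\operatorname{Var}_{\pi_{h_\lambda}}(\|B\|_1)<0,
$$
since $\pi_{h_\lambda}$ charges every configuration. For fixed $k$, Step 2 and $b_t\to0$ give $h^{(t-k)}-h_{\lambda(t)}\to0$ almost surely. Lemma 2 with $\varphi=\|\cdot\|_1/N$ therefore gives
$$
\limsup_{t\to\infty}\big|\mathbb E[\|B(t)\|_1-\bar N\mid\mathcal F_{t-k}]-u(\lambda(t))\big|\le2N\rho^{\lfloor k/N\rfloor}.
$$
So (4) holds for (3), and Lemma 1 gives $\lambda(t)\to\lambda^*(\theta^*)$ almost surely.

*4) Completing the proof.* We now have $h^{(t)}\to h^*$ almost surely. Apply (5) to the indicator of a configuration $B$ and take expectations. Letting $t\to\infty$ and then $k\to\infty$ gives $\mathbb P(B(t)=B)\to\pi_{h^*}(B)$.

The fraction $x_t$ of the first $t$ slots spent in $B$ satisfies
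$$
x_{t+1}=x_t+\frac{\mathbf 1\{B(t)=B\}-x_t}{t+1},\qquad |x_t-x_{t-k}|\le\frac{k}{t-k+1}.
$$
By (5), this recursion satisfies (4) with $u(x)=\pi_{h^*}(B)-x$. Lemma 1 gives $x_t\to\pi_{h^*}(B)$ almost surely. ∎

## Appendix E: Proof of Theorem 3

The bias of (1) will carry one block of coordinates back and forth along a critical arc. Each trip forces another coordinate to move from one local maximum to another.

*1) A critical arc.* As in [19], we combine two classical results.

- By Assouad's embedding theorem [17], there are an integer $m$ and a map $\alpha:[-1,1]\to\mathbb R^m$ with $|w-w'|^{1/2}\le\|\alpha(w)-\alpha(w')\|\le C|w-w'|^{1/2}$.
- By Whitney's extension theorem [18, Chapter VI], a function $W$ on a compact set $E\subset\mathbb R^m$ with $|W(x)-W(x')|\le\|x-x'\|^2$ has an extension to $\mathbb R^m$ whose gradient is Lipschitz and vanishes on $E$.

We obtain a function $W$ with Lipschitz gradient such that $W(\alpha(w))=w$ and $\nabla W(\alpha(w))=0$.

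*2) The model.* Let $q$ be smooth and $10$-periodic, with $q(v)=-v^2/2$ for $|v|\le4$. For $\zeta\in\{0,\dots,9\}^m$, choose distinct numbers $\delta_\zeta\in(\frac12,1)$. Choose $\eta>0$ and smooth even functions $\chi_\zeta$, with disjoint supports in $\{\frac12<|v|<1\}$, such that $\chi_\zeta=1$ on $[\delta_\zeta-\eta,\delta_\zeta+\eta]$. With $r_k=2^{-k}$, set
$$
H(x,y)=\sum_{k\ge0}\sum_\zeta r_k^2\,\chi_\zeta(y/r_k)\sum_{i=1}^mq(x_i/r_k-\zeta_i),\qquad x\in\mathbb R^m,\ y\in\mathbb R.
$$
At most one pair $(k,\zeta)$ contributes at each $y$. For $y\ne0$ we have $H=O(y^2)$, $\nabla H=O(|y|)$ and $\nabla^2H=O(1)$. So $H$ has a Lipschitz gradient everywhere. For $\theta=(x,s,y)\in\mathbb R^{m+2}$ and a constant $K$ fixed below, let
$$
\Psi(\theta)=sW(x)+\frac{s^2}2-\frac{s^4}4-\frac{y^2}2+KH(x,y).
$$

Let $\Lambda$ be a compact box containing all $\theta$ with $|s|\le3$, $|y|\le2$ and $\|x-\alpha(w)\|_\infty\le5$ for some $w$. Choose $C_0$ with $C_0-\Psi\ge1$ on a neighborhood of $\Lambda$. Let $\psi$ be a smooth function, compactly supported in that neighborhood and equal to $1$ on $\Lambda$. Put $\bar X=2\psi\sqrt{C_0-\Psi}$, extended by zero. Let $\Theta$ be a box whose interior contains $\Lambda$ and a point $\theta_0$ with $\bar X(\theta_0)=0$.

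Take $p_\theta=\mathcal N(\bar X(\theta),1)$, one sensor observing $X$ in standard Gaussian noise, and the conditional-mean estimator. Then $g=\text{const}-\bar X^2/4$, which equals $\Psi$ plus a constant on $\Lambda$. The errors $Y_B$ are $1$ without the sensor and $\frac12$ with it. With $\bar N=\frac12$ and $A_0=2$, we get $\lambda^*\equiv\frac12$. Since $\bar X$ has compact support and a Lipschitz gradient, Assumptions 2–4 and the Lipschitz conditions of [1] hold.

*3) One stage.* Let $F_d(\theta)$ be the mean of $D_n$ when $\theta_n=\theta$ and $d_n=d$. This is a Lipschitz vector field. Given $k$ and $w\in[-1,1]$, put $r=r_k$ and choose $\omega\in r\mathbb Z^m$ with $\|\omega-\alpha(w)\|_\infty\le r/2$. Let $\zeta\equiv\omega/r\pmod{10}$ and $d=\delta_\zeta r$. *Stage $(k,w)$* is the flow of $F_d$ for one unit of time.

Consider the region $\|x-\omega\|_\infty\le3r$, $|s|\le2$, $|y|\le\eta r$. All points queried from it lie in $\Lambda$, and at those points $H$ agrees with the quadratic $-\|x-\omega\|^2/2$. The estimate (1) is unbiased for quadratics. The first three terms of $\Psi$ contribute their gradient up to $O(r)$. They contribute exactly zero to the $y$ component, since they do not involve $y$. Also $\nabla W(x)=O(r)$ and $W(x)=w+O(r^2)$. So in this region the flow is
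$$
\dot x=-K(x-\omega)+O(r),\qquad\dot s=w+s-s^3+O(r),\qquad\dot y=-y, \tag{12}
$$
with implied constants independent of $K$, $k$ and $w$.

Call a starting point *admissible* for the stage if $\|x-\omega\|_\infty\le2r$, $|s|\le2$ and $|y|\le\eta r$. Fix $K$ large, and then a large even $k_0\ge2$. For $k\ge k_0$, (12) shows that a trajectory with an admissible start stays in the region and ends with
$$
\|x-\omega\|_\infty\le2re^{-K}+Cr/K\le r/8,\qquad|s|\le3/2,\qquad|y|\le\eta r/e. \tag{13}
$$
For the middle bound, $|s|$ decreases at rate at least $\frac12$ while $|s|\ge\frac32$.

*4) Sweeps.* For $k\ge k_0$, *sweep $k$* is a finite sequence of stages $(k,w)$. The value $w$ increases from $-1$ to $1$ if $k$ is even, and decreases from $1$ to $-1$ if $k$ is odd. Successive points $\alpha(w)$ are within $r_k/2$ in the maximum norm, and the last stage is repeated six times.

By (13), each stage ends at a point admissible for the next one in its sweep, since $r/8+3r/2\le2r$. Between sweeps, $w$ is unchanged and $r$ is halved. The end point is then admissible with a positive margin, since $r/8+r/2+r/4<r$ and $\eta r/e<\eta r/2$.

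We have $1+s-s^3>0.6$ on $[-2,1]$. So, for $k_0$ large, $\dot s\ge\frac12$ on this interval when $w=1$. Hence even sweeps end with $s\ge1$. By symmetry, odd sweeps end with $s\le-1$.

*5) Step sizes.* Start at $(\alpha(-1),-1,0)$. Implement each stage of sweep $k$ by $n_k$ steps of (1), with $c_n=1/n_k$ and with $d_n$ equal to the value $d$ of that stage. Let $\epsilon_k\to0$ be positive and smaller than both the margin after sweep $k$ and the distance from $\Lambda$ to the boundary of $\Theta$.

A fixed sweep has finite duration and finitely many bounded Lipschitz mean fields. Its accumulated noise $\sum c_nM_n$ has variance $O(1/n_k)$. By Doob's maximal inequality and Gronwall's lemma, the unprojected iterates follow the flow from the same start as $n_k\to\infty$. The convergence is in probability, uniformly over the sweep and over admissible starts.

Choose $n_k\ge k$ so that the error exceeds $\epsilon_k$ with conditional probability at most $2^{-k}$, and so that the sweep adds at most $2^{-k}$ to $\sum c_n^2/d_n^2$. By a union bound, the following holds with probability at least $1/2$: every sweep starts admissibly, the projection is never active, and sweep $k$ is followed within $\epsilon_k$.

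The sequences $c,d$ satisfy Assumption 1. Any square-summable sequence stays square summable after multiplication by some sequence tending to infinity. Doing this twice to $c_{\lfloor t/T\rfloor}$ gives $b$ and $a$ satisfying Assumption 1 and the timescale condition of [1].

*6) Completing the proof.* On the event above, in each late even sweep the flow passes through $s=-\frac12$ and later through $s=\frac12$. Let $w_1\le w_2$ be the stage values at these two times. There $\partial_sg=W(x)+s-s^3$ equals
$$
w_1-\tfrac38+o(1)\qquad\text{and}\qquad w_2+\tfrac38+o(1),
$$
respectively, as $k\to\infty$. These numbers differ by at least $\frac34-o(1)$, so one of them has modulus at least $\frac38-o(1)$. The iterates pass within $o(1)$ of both points. They therefore have a limit point in the interior of $\Theta$ at which $\|\nabla g\|\ge\frac38$. This point is outside the closed set $S$. ∎
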